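\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\title[Uniformly random concordant ranking systems]{K-Nearest Neighbors in a Uniformly Random Concordant Ranking System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose each of $n$ points ranks the others, and the system of rankings is drawn uniformly from all those which some metric can induce. Baron and Darling showed that nearest neighbor descent takes quadratic time under a different, ``generic'' distribution, and asked whether that distribution unfairly favors hard inputs. We prove that under the uniform distribution \emph{every} comparison algorithm needs $\Omega(n^2)$ comparisons to find any fixed proportion of the $K$-nearest neighbor graph, for $K=o(n)$. We also show that the number of these ranking systems is
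\[
(4n/\e)^{\binom n2}\exp\big(-(\zeta/2+o(1))\,n^{4/3}\big),
\]
where $-\zeta=-2.338\ldots$ is the largest zero of the Airy function. The two distributions have different nearest neighbor graphs: the probability that a point is the nearest neighbor of its nearest neighbor tends to $1/4$ in the uniform case, against $1/2$ in the generic case.
\end{abstract}

\maketitle

{\small \textbf{MSC class: } Primary: 05A16, 68Q17; Secondary: 06A07, 60C05}

\vspace{.25in}
\begin{center}
\emph{The only way to have a friend is to be one.}
\end{center}
\hspace{3in} --- Ralph Waldo Emerson, 1841

\section{Nearest Neighbors in a Typical Ranking System}

\subsection{Motivation}
Several methods for finding nearest neighbors see their data only through questions of the form ``does $x$ prefer $y$ to $z$?'' They include the nearest neighbor descent (NND) of Dong, Charikar \& Li \cite{don}, rank cover trees \cite{hou}, and comparison trees \cite{hag}. Their purpose is to avoid inspecting all pairs of points, and on data of moderate dimension NND appears to do so \cite{bar2}. How large is the class of inputs on which such a saving is possible? A comparison algorithm can distinguish only finitely many metrics on $n$ points, so this is a counting question.

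\begin{defn}
A \emph{ranking system} on $S=\{1,\ldots,n\}$ gives each $x\in S$ a bijection $r_x:S\setminus\{x\}\to\{1,\ldots,n-1\}$. Its \emph{$K$-nearest neighbor graph} has the arcs $x\to y$ with $r_x(y)\le K$. Orient the line graph of the complete graph $\Kn$ by $xy\to xz$ whenever $r_x(y)<r_x(z)$. The system is \emph{concordant}, or a \emph{CRS}, if this orientation is acyclic.
\end{defn}

Baron \& Darling \cite[Lemma 5.5]{bar} proved that a ranking system is induced by a metric if and only if it is concordant. Let $R_n$ be the set of CRSes on $S$, and put $N:=\binom n2$.

\subsection{Generic versus uniform ranking systems}
A \emph{generic} CRS is the one induced by a uniformly random linear order on the $N$ distances. It is shown in \cite{bar} that NND needs quadratic work on a generic CRS. However, this distribution weights each CRS by its number of linear extensions, which ranges from $1$ to $\exp(\Theta(n^2\log n))$. That paper closes by asking how often NND can be expected to work, whether other algorithms fail with it, and whether the generic distribution is biased toward quadratic behavior \cite[Section 7]{bar}.

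Little has been published on the uniform distribution. General degree bounds for acyclic orientations (see Kahale \& Schulman \cite{kah}) place $|R_n|^{1/N}$ between about $2n/\e$ and $2n$. Darling, Grilliette \& Logan \cite{dar} pose sampling and counting problems for the larger class of 3-concordant systems. Kozma, Meyerovitch, Peled \& Samotij \cite{koz} describe a typical metric under Lebesgue measure, which again weights rankings unequally. Quadratic query bounds for specially constructed metrics are standard; see \cite{kha} for a recent use.

\subsection{Main results}
A \emph{comparison algorithm} adaptively asks whether $r_x(y)<r_x(z)$, possibly using randomness, and then proposes $K$ out-neighbors for each point. Its \emph{recall} is the proportion of the $Kn$ true arcs which it proposes.

\begin{thm}[Almost every CRS is hard]\label{t:hard}
Let $n\ge10$. Suppose an algorithm makes at most $Q$ comparisons, and $\varepsilon:=(2Q+Kn)/N\le1$. On a uniformly random CRS its expected recall is at most
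\[
34\sqrt{\varepsilon}\,\log(\e^2/\varepsilon).
\]
\end{thm}

\textbf{Remark:} If $K=o(n)$ and $Q=o(n^2)$, the algorithm therefore has recall $o(1)$ on all but a vanishing proportion of $R_n$. Exhaustive search uses $O(n^2)$ comparisons, so the order is sharp.

\begin{thm}[Number of CRSes]\label{t:count}
Let $\lambda$ be the largest zero of the Hermite polynomial $\He_n$, where $\He_0=1$, $\He_1=z$ and $\He_{j+1}=z\He_j-j\He_{j-1}$. Then
\[
\log|R_n|=N\log\frac{\lambda^2}{\e}+O\Big(\frac{n^{4/3}}{\log n}\Big)
=N\log\frac{4n}{\e}-\Big(\frac\zeta2+o(1)\Big)n^{4/3}.
\]
\end{thm}

\textbf{Remark:} This also counts the components of the white graph of \cite[Section 5.5]{bar}. Their mean size $N!/|R_n|$ is $(n/8)^N\exp((\zeta/2+o(1))n^{4/3})$. The bounds given there for its logarithm were about $0.15n^2$ and $\frac12n^2\log n$.

\begin{thm}[Mutual nearest neighbors]\label{t:quarter}
In a uniformly random CRS, the probability that a given point is the nearest neighbor of its nearest neighbor tends to $1/4$.
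\end{thm}

\textbf{Remark:} For a generic CRS this probability is $(n-1)/(2n-3)\to1/2$. So the generic distribution is indeed biased, but by Theorem \ref{t:hard} the bias is not what makes it hard.

\subsection{Outline of the paper}
We first encode a CRS as a forest (Section \ref{s:heaps}). This uses the heaps of Cartier \& Foata \cite{car} and Viennot \cite{vie}, and the tree-like walks of Godsil \cite{god}. Exact symmetries of the encoding give Theorem \ref{t:hard} (Section \ref{s:hard}).

For Theorem \ref{t:count} we work with trees of about $n^{2/3}$ edges. The upper bound (Section \ref{s:upper}) reveals them in random order, a device due to Radhakrishnan \cite{rad} and Linial \& Luria \cite{lin}. The lower bound (Section \ref{s:lower}) removes them by a random greedy process, in the spirit of \cite{kee}. Airy zeros enter other counting problems through weighted lattice paths; see \cite{elv}. Section \ref{s:quarter} combines these tools to prove Theorem \ref{t:quarter}.

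\section{Heaps, Blocks and Trees}\label{s:heaps}

\subsection{Heaps and blocks}
Let $G$ be a graph on $S$, with $|G|$ edges. A \textbf{heap} on $G$ is an acyclic orientation of its line graph. Let $a(G)$ be the number of heaps, so $|R_n|=a(\Kn)$. Directed paths define a partial order on the edges of $G$, in which the edges at any one point form a chain.

We write $H-J$ for the orientation left after deleting a set $J$ of edges, and $H^*$ for the reversed heap. If $H,H'$ have no edge in common, the product $HH'$ is formed by directing all new adjacencies from $H$ to $H'$. Every heap is the product of any down-set and its complement. Products also show that $a(G)$ cannot decrease when edges are added.

An \textbf{$x$-block} is a heap having a least edge, which is its only edge at $x$. A heap \emph{meets} $x$ if it has an edge at $x$, and \emph{avoids} $x$ otherwise.

\begin{lem}[Block factorization]\label{l:blocks}
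A heap with $m$ edges at $x$ has a unique factorization $BP_1\cdots P_m$ in which the \emph{base} $B$ avoids $x$ and each $P_i$ is an $x$-block.
\end{lem}

\begin{proof}
Let $V_i$ be the up-set generated by the $i$th edge at $x$, and $V_{m+1}=\varnothing$. In any such product $V_i=P_i\cdots P_m$, which gives uniqueness. Conversely, a directed path from the $i$th edge at $x$ to an element of $V_i\setminus V_{i+1}$ cannot enter $V_{i+1}$. Hence $V_i\setminus V_{i+1}$ is an $x$-block.
\end{proof}

\subsection{The forest of a heap}
A \emph{shape} is a rooted plane tree, and its \emph{size} is its number of edges. A \textbf{tree in $G$} is a shape whose nodes are labelled by points of $S$, adjacent nodes having labels adjacent in $G$. Each non-root node \emph{carries} the edge of $G$ joining its label to its parent's. The tree is \emph{self-avoiding} if no node repeats the label of an ancestor. It is \textbf{clean} if, in addition, no edge is carried twice.

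Say that a heap is \emph{rooted at $x$} if its base is empty; equivalently, every minimal edge contains $x$. The $x$-blocks are exactly the products $(xu)P$ in which $P$ is rooted at $u$ and avoids $x$. By induction on size, Lemma \ref{l:blocks} gives a bijection
\[
\{\text{clean trees with root label }x\}\longrightarrow\{\text{heaps rooted at }x\},
\]
which multiplies the carried edges in preorder. We identify the two sides.

Factor a heap on $G$ at the point $1$, factor its base at $2$, and so on. The result is its \textbf{forest}: a list of $n$ clean trees whose edges partition $G$, the $i$th having root label $i$ and no smaller label. Every such list comes from exactly one heap.

\begin{ex}
The order $12<34<23<14<24<13$ induces the CRS whose factorization at $1$ is $(34)\cdot(12)(23)\cdot(14)(42)\cdot(13)$. In its forest, root $1$ has children $2,4,3$, the first two of which have one child each, labelled $3$ and $2$. Root $3$ has one child, labelled $4$.
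\end{ex}

\section{Failure of Every Comparison Algorithm}\label{s:hard}

An algorithm must decide to inspect a pair $xy$ on the evidence of the other pairs. We show that even complete knowledge of $H-xy$ says little about $r_x(y)$.

\subsection{Inserting a pair}
Fix $x\ne y$ and put $m:=n-2$. Let $\Pr'$ and $\E'$ refer to a uniform heap $H$ on $\Kn-xy$. For $0\le i\le m$, let $D_i$ be the down-set generated by the first $i$ edges at $x$, let $U_i$ be the up-set generated by the other $m-i$, and let $M_i$ be the rest. Thus $H=D_iM_iU_i$.

Suppose $xy$ is inserted after $i$ edges at $x$ and after $j$ edges at $y$. No cycle is created if and only if none of the first $j$ edges at $y$ lies in $U_i$, and none of the later ones lies in $D_i$. So the number of CRSes extending $H$ with $r_x(y)=i+1$ is
\begin{equation}\label{e:w}
w_i:=1+\#\{\text{edges of }M_i\text{ at }y\}.
\end{equation}

Define $\Psi_i(H):=M_iD_i^*U_i$. Both $D_i^*$ and $U_i$ are rooted at $x$, so $\Psi_i(H)$ has base $M_i$. The map $\Psi_i$ permutes the heaps on $\Kn-xy$, with inverse
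\[
BP_1\cdots P_m\mapsto(P_1\cdots P_i)^*BP_{i+1}\cdots P_m .
\]
The last $m-i$ blocks of $\Psi_i(H)$ are the last $m-i$ blocks of $\Psi_0(H)=H$. Its first $i$ blocks are the last $i$ blocks of $\Psi_m(H)$.

Let $I_i\subseteq\{1,\ldots,m\}$ index the blocks of $\Psi_i(H)$ which meet $y$, and put
\[
c_i:=|I_i|,\qquad\mu_i:=\frac{m+1}{c_i+1}.
\]

\begin{lem}[Two exchangeabilities]\label{l:exch}
The law of $(I_i,w_i)$ under $\Pr'$ does not depend on $i$. Given $c_i$, the set $I_i$ is a uniform $c_i$-subset. Moreover, for $u\ge0$,
\begin{equation}\label{e:wlaw}
\E'[w_i\mid I_i]=\mu_i,\qquad
{\Pr}'[w_i\le u\mid I_i]\le\frac u{\mu_i},\qquad
{\Pr}'[w_i>u\mid I_i]\le2\e^{-u/(2\mu_i)}.
\end{equation}
\end{lem}

\begin{proof}
Since $\Psi_i$ is a bijection, we may take $i=0$ and drop the subscript. Write $H=BP_1\cdots P_m$. Permuting the blocks preserves the uniform measure, which proves the claim about $I$.

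Now apply Lemma \ref{l:blocks} at $y$ to $B$ and to each block $P$ which meets $y$. In $P=P'Y_1\cdots Y_k$, the least edge of $P$ lies in $P'$, because $xy$ is absent. So the $y$-blocks $Y_j$ avoid $x$. Call the $x$-block $P'Y_1$ the \emph{head} of $P$. Call $Y_2,\ldots,Y_k$, and all the $y$-blocks of $B$, \emph{free}. There are $m-c$ free blocks.

Condition on $I$, the heads, the blocks avoiding $y$, the base $B'$ of $B$, and the ordered list of free blocks. Cut this list into $c+1$ consecutive, possibly empty, runs, and append these to $B'$ and to the $c$ heads. Appending a $y$-block which avoids $x$ to an $x$-block which meets $y$ produces an $x$-block. By uniqueness in Lemma \ref{l:blocks}, the cuts therefore correspond bijectively to the heaps with the given data.

It follows that $w-1$ is the first part of a uniform weak composition of $m-c$ into $c+1$ parts. If $c=0$ then $w=\mu$, and \eqref{e:wlaw} holds. Otherwise $w$ is distributed as the minimum of a uniform $c$-subset of $\{1,\ldots,m\}$. This has mean $\mu$, takes each value with probability at most $c/m$, and exceeds an integer $j$ with probability at most $(1-c/m)^j$. Finally $1/(2\mu)\le c/m\le1/\mu$.
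\end{proof}

Put $A:=\E'w_i=\E'\mu_i$. Summing \eqref{e:w} over $i$ and $H$ gives
\begin{equation}\label{e:A}
a(\Kn)=(n-1)\,A\,a(\Kn-xy).
\end{equation}

\subsection{A rare event remains rare when a rank is specified}
The function $g(\theta):=\sqrt\theta\log(\e^2/\theta)$, with $g(0)=0$, is increasing and concave on $[0,1]$.

\begin{prop}\label{p:hide}
Let $n\ge10$. For a uniform CRS, let $\mathcal Q$ be an event of probability $\theta$ determined by its restriction to $\Kn-xy$. Then for $0\le k\le m$,
\[
\Pr[\mathcal Q\mid r_x(y)=k+1]\le34\,g(\theta).
\]
\end{prop}

\begin{proof}
Assume $\theta>0$. By reversing all heaps, we may assume $k\le m/2$. For each $i$,
\[
\Pr[\mathcal Q\mid r_x(y)=i+1]=\E'[w_i1_{\mathcal Q}]/A,
\]
and these $m+1$ numbers have average $\theta$. At least $(m+1)/8$ integers lie in $[m/2,3m/4]$. Fix one of them, $i$, for which $\E'[w_i1_{\mathcal Q}]\le8\theta A$.

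Let $b$ count those of the last $m-i$ blocks of $H$ which meet $y$, and put $\beta:=(m+1)/(b+1)$. These blocks occur in $\Psi_k(H)$, so $\beta\ge\mu_k$. They are also the last $m-i$ blocks of $\Psi_i(H)$, so $b$ is determined by $I_i$ and is hypergeometric given $c_i$. Vandermonde's identity and $m-i\ge m/4$ yield
\[
\E'\Big[\frac1{(b+1)(b+2)}\Bigm|c_i\Big]
\le\frac{(m+1)(m+2)}{(c_i+1)(c_i+2)(m-i+1)(m-i+2)}\le\frac{16}{(c_i+1)^2}.
\]
Thus $\E'[\beta^2\mid c_i]\le32\mu_i^2$. For $\gamma>0$, \eqref{e:wlaw} now gives
\[
\E'[\mu_k1_{\{w_i\le\gamma\mu_k\}}]\le\E'[\beta1_{\{w_i\le\gamma\beta\}}]\le\gamma\,\E'[\beta^2/\mu_i]\le32\gamma A.
\]
Taking $\gamma=\sqrt\theta/2$, we obtain
\[
\E'[\mu_k1_{\mathcal Q}]\le32\gamma A+\gamma^{-1}\E'[w_i1_{\mathcal Q}]\le32\sqrt\theta\,A.
\]
By the tail bound in \eqref{e:wlaw}, for $t>0$,
\[
\E'[w_k1_{\mathcal Q}]\le t\,\E'[\mu_k1_{\mathcal Q}]+\E'(w_k-t\mu_k)_+\le(32t\sqrt\theta+4\e^{-t/2})A.
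\]
Choose $t=\log(\e^2/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hard}]
Fix the algorithm's random choices. A comparison of $r_x(y)$ with $r_x(z)$ \emph{touches} $xy$ and $xz$, and a proposed arc touches its own pair. Let $\theta_{xy}$ be the probability that $xy$ is touched. These $N$ numbers have average at most $\varepsilon$.

Until $xy$ is first touched, all answers are determined by the restriction to $\Kn-xy$. So the event that $xy$ is ever touched is determined by that restriction. Since $r_x(y)$ is uniform, Proposition \ref{p:hide} bounds the expected recall by
\[
\frac1{Kn}\sum_x\sum_{y\ne x}\frac K{n-1}\,34\,g(\theta_{xy})\le34\,g(\varepsilon).\qedhere
\]
\end{proof}

\section{Counting Ranking Systems: the Upper Bound}\label{s:upper}

\subsection{Parameters}
Henceforth $n$ is large, and $\tO$ hides a fixed power of $\log n$. Set
\[
L:=\log^6n,\qquad s:=\lceil Ln^{2/3}\rceil,\qquad\delta:=n^{-1/8},\qquad\rho:=\frac{\lambda^2}{4n}.
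\]
The classical estimate $\lambda=2\sqrt n-(\zeta+o(1))n^{-1/6}$ \cite[Section 6.32]{sze} gives $\log\rho=-(\zeta+o(1))n^{-2/3}$. This proves the second equality in Theorem \ref{t:count}. It also gives $\e^{-5L}\le\rho^k\le1$ for $k\le2s$.

\begin{defn}
A graph on $S$ is \emph{$p$-spread} if all degrees lie in $[(1-\delta)pn,(1+\delta)pn]$ and any two points have at least $(1-\delta)p^2n$ common neighbors. It is \emph{spread} if this holds for some $p\in[1/L,1]$.
\end{defn}

\subsection{Weighted shapes}
For a shape $\sigma$, let $\omega(\sigma):=\prod_\nu(1-\mathrm{depth}(\nu)/n)$, the product being over its nodes. Call $\sigma$ \emph{tame} if its height is at most $L^2n^{1/3}$ and no node has more than $L^2$ children.

\begin{lem}\label{l:shapes}
For $1\le k\le2s$, the sum of $\omega(\sigma)$ over shapes of size $k$ lies between $(4\rho)^k/n$ and $(4\rho)^k$. At most $4^k\e^{-L^2/2}$ of these shapes are not tame.
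\end{lem}

\begin{proof}
The first claim is a case of Godsil's formula \cite{god}, whose derivation we recall. The number of self-avoiding trees in $\Kn$ with shape $\sigma$ and a given root label is $n^k\omega(\sigma)$. If $j$ labels are available besides the root's, the generating function of self-avoiding trees by size satisfies $F_j(t)=1/(1-jtF_{j-1}(t))$, with $F_0=1$. By induction $F_j(z^{-2})=z\He_j(z)/\He_{j+1}(z)$. Since $\He_n'=n\He_{n-1}$, the coefficient of $t^k$ in $F_{n-1}$ is the mean of the $2k$th powers of the $n$ zeros of $\He_n$. These zeros are real and symmetric about $0$, so the mean lies in $[\lambda^{2k}/n,\lambda^{2k}]$.

The contour of a shape is a walk of $2k$ steps. By the maximal form of Hoeffding's inequality, at most $4^k\exp(-L^4n^{2/3}/(4k))\le4^k\e^{-L^3/9}$ shapes are too high. A shape is also determined by $2k$ bits listing its numbers of children in unary. So at most $2k\,4^k2^{-L^2}$ shapes have a node with too many children.
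\end{proof}

For a tree $\tau$ of size $k$ in $G$, define
\[
\pi_G(\tau):=4^{-k}\prod_{\nu\ne\text{root}}\frac1{\deg_G(\text{label of the parent of }\nu)}.
\]
For a given size and root label these weights sum to at most $1$. Let $\Delta(\tau)$ be the maximum degree of the graph of edges carried by $\tau$.

\begin{lem}[Cost of self-avoidance]\label{l:cost}
If $G$ is spread and $1\le k\le2s$, then
\[
\sum_\tau\pi_G(\tau)\exp(Lk\Delta(\tau)/n)\le5\rho^k,
\]
where $\tau$ ranges over the clean trees in $G$ of size $k$ with a given root label.
\end{lem}

\begin{proof}
We first discard trees with $\Delta>n^{1/4}$. Grow a random tree in preorder. Each non-root label is uniform among the neighbors of the parent's label, and each node has $j$ children with probability $2^{-j-1}$. A tree $\tau$ then has probability $\pi_G(\tau)/2$. Let $X_v$ be the sum of $1+\#\text{children}$ over those of the first $k+1$ nodes which are labelled $v$. Each non-root node receives this label with conditional probability at most $2L/n$, and $\sum_j2^{-j-1}\e^{(1+j)/2}<5$. Hence
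\[
\E\e^{X_v/2}\le5(1+10L/n)^k\le6.
\]
So trees with $\Delta\ge j$ have total weight at most $12n\e^{-j/2}$. As $Lk/n\le1/4$, the discarded trees contribute at most $\sum_{j>n^{1/4}}12n\e^{-j/4}=o(\rho^k)$.

For the other trees the exponential factor is at most $2$. Shapes which are not tame contribute $o(\rho^k)$, by Lemma \ref{l:shapes}. It remains to show that a tame shape $\sigma$, labelled at random as above, is self-avoiding with probability at most $2\omega(\sigma)+o(\rho^k)$.

Let $G$ be $p$-spread. Call a node of depth $h$ \emph{covered} if, for every $v\in S$, at least $(1-2\delta)ph-n^{1/4}$ of its proper ancestors have labels adjacent to $v$. Each new label is adjacent to $v$ with conditional probability at least $(1-2\delta)p$. By Azuma's inequality and a union bound, all nodes are covered except with probability at most $\exp(-n^{1/7})=o(\rho^k)$.

Suppose a node of depth $h$ is about to be labelled, its parent is covered, and the tree is self-avoiding so far. The new label repeats that of an ancestor with probability at least
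\[
\frac{(1-2\delta)p(h-1)-n^{1/4}}{(1+\delta)pn}\ge\frac hn-\tO(n^{-3/4}).
\]
Since $k\,\tO(n^{-3/4})=o(1)$, the probability that the whole tree is covered and self-avoiding is at most $2\omega(\sigma)$.
\end{proof}

\subsection{Revealing pieces in random order}
Cut the forest of a CRS into \textbf{pieces} by the following rule, breaking ties in a fixed way. While some tree has size at least $s$, take a deepest node with at least $s$ proper descendants. Each branch at this node has at most $s$ edges. Detach its first few branches, with total size in $[s,2s)$, as a piece rooted at a copy of the node. At the end, the remaining trees of positive size are also pieces.

The pieces are clean, their edges partition $\Kn$, and there are at most $R:=n+\lfloor N/s\rfloor$ of them. A given set of pieces comes from at most $n^{O(R)}$ CRSes, since it suffices to specify the order and the places of detachment.

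Give the pieces independent uniform marks $p_\tau\in[0,1]$. Let $G_\tau$ be the graph formed by all pieces whose mark is at most $p_\tau$.

\begin{lem}\label{l:order}
For each graph $G$, let $\phi_G$ assign positive weights, of total at most $n^3$, to the clean trees in $G$ of sizes $1,\ldots,2s$. The number of CRSes for which
\[
\sum_{\text{pieces }\tau}\E[-\log\phi_{G_\tau}(\tau)]\le\Lambda
\]
is at most $\exp(\Lambda+O(n^{4/3}/\log n))$. The expectation is over the marks.
\end{lem}

\begin{proof}
For such a CRS, some outcome of the marks orders the pieces as $\tau_1,\tau_2,\ldots$, by decreasing mark, so that $\prod_j\phi_{\Kn-\tau_1-\cdots-\tau_{j-1}}(\tau_j)\ge\e^{-\Lambda}$. The sum of this product over all sequences of at most $R$ trees is at most $Rn^{3R}$. Finally $R\log n=O(n^{4/3}/\log n)$.
\end{proof}

Fix a piece $\tau$ of size $k$, and condition on $p_\tau=p$. Each degree in $G_\tau$ has mean at most $pn+\Delta(\tau)$. Jensen's inequality, followed by integration over $p$, gives
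\begin{equation}\label{e:jensen}
\E[-\log\pi_{G_\tau}(\tau)]\le k\int_0^1\log\big(4(pn+\Delta(\tau))\big)\,dp
\le k\Big(\log\frac{4n}\e+\frac{3\Delta(\tau)\log n}n\Big).
\end{equation}

Moreover, given $p_\tau=p\ge1/L$, the graph $G_\tau$ is $p$-spread with probability at least $1-1/n$. Indeed, degrees have mean $pn+O(s)$, and numbers of common neighbors have mean at least $p^2(n-2)$. Including or omitting one piece changes such a count by at most $4s$, and these changes sum over the pieces to at most $2n$. Their squares sum to at most $8sn=\tO(n^{5/3})$. By the bounded differences inequality \cite{mcd}, a deviation of $\delta p^2n/2$ has probability at most $\exp(-n^{1/13})$. In particular,
\begin{equation}\label{e:spread}
\Pr[G_\tau\text{ is spread}]\ge1-2/L.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:count}]
For $\tau$ of size $k$, take
\[
\phi_G(\tau):=\pi_G(\tau)\,\rho^{-k}\exp(Lk\Delta(\tau)/n)
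\]
if $G$ is spread, and $\phi_G:=\pi_G$ otherwise. By Lemma \ref{l:cost}, these weights total at most $10sn\le n^3$. By \eqref{e:jensen} and \eqref{e:spread}, and because $L-2\ge3\log n$,
\[
\E[-\log\phi_{G_\tau}(\tau)]\le k\big(\log(4n/\e)+(1-2/L)\log\rho\big).
\]
So Lemma \ref{l:order} applies to every CRS, with $\Lambda=N\log(\lambda^2/\e)+O(n^{4/3}/L)$.
\end{proof}

\section{Counting Ranking Systems: the Lower Bound}\label{s:lower}

\subsection{Removing one tree}
Define
\[
\Phi(G):=\log a(G)-\sum_{i=1}^{|G|}\log(8i/n).
\]
By Stirling's formula $\log|R_n|=\Phi(\Kn)+N\log(4n/\e)+O(n)$. Our goal is therefore
\begin{equation}\label{e:goal}
\Phi(\Kn)\ge N\log\rho-O(n^{4/3}/\log n).
\end{equation}

A node of a tree is a \emph{flaw} if it repeats an ancestor's label, or carries the same edge as a node earlier in preorder. Write $\Ent$ for Shannon entropy.

\begin{lem}\label{l:peel}
Let $G$ have average degree $d$. Let $\tau$ be a random tree in $G$ of size $k\le n$, with $f$ flaws. Let $J$ be a random set of exactly $k$ edges of $G$ which includes all those carried by $\tau$. Then
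\[
\Phi(G)\ge\E\Phi(G-J)+\Ent(\tau)-k\log(4d)-O((1+\E f)\log n).
\]
\end{lem}

\begin{proof}
Separate each flaw from its parent. This leaves edge-disjoint clean trees $T_0,\ldots,T_f$. Given $\tau$, choose a uniform heap $H'$ on the remaining edges of $G$; there are at least $a(G-J)$ choices. Form the heap $H:=H'T_0\cdots T_f$ on $G$.

Given $H$ and $f$, there are at most $n^{O(f+1)}$ possibilities for $(\tau,H')$. Indeed, $T_f$ either has no edges or is the up-set of one edge of $H$, so it is specified by that edge and its root label. Remove it, repeat, and then specify where the trees were attached. Hence
\[
\Ent(\tau)+\E\log a(G-J)\le\Ent(\tau,H')\le\log a(G)+O((1+\E f)\log n).
\]
The $k$ terms by which the sums in $\Phi(G)$ and $\Phi(G-J)$ differ are each at most $\log(4d)$.
\end{proof}

We first deduce a rough bound for arbitrary graphs, to be used on the last few edges.

\begin{prop}\label{p:rough}
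There is an absolute constant $C$ such that $\Phi(G)\ge-Cn^{2/3}|G|^{1/3}\log n$ for every graph $G$ on $S$.
\end{prop}

\begin{proof}
Use induction on $|G|$. If $|G|\le n$, then $\Phi(G)\ge-|G|\log8$ suffices. Otherwise the average degree $d$ exceeds $2$. Repeatedly deleting points of degree less than $d/2$ leaves a subgraph $G'$ of minimum degree at least $d/2$ and average degree at least $d$.

Choose a uniform shape of size $k:=\lceil d^{2/3}\rceil$. Label its root with probability proportional to degree in $G'$, and each other node by a uniform $G'$-neighbor of its parent's label. Every label then has the degree-biased law, under which $\E\log\deg_{G'}\ge\log d$ by convexity. Thus $\Ent(\tau)\ge k\log(4d)-O(\log n)$.

Each non-root label takes any given value with conditional probability at most $2/d$. A uniform shape has expected total depth $O(k^{3/2})$, and $O(k)$ expected pairs of adjacent edges \cite{fla}. Count repeated ancestors' labels, then adjacent edges of the shape with the same image, then disjoint ones. This gives
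\[
\E f=O(k^{3/2}/d+k/d+k^2/d^2)=O(1).
\]
Complete the carried edges arbitrarily to a set $J$ of size $k$. Lemma \ref{l:peel} gives $\Phi(G)\ge\E\Phi(G-J)-O(\log n)$. Since $n^{2/3}(|G|^{1/3}-(|G|-k)^{1/3})\ge1/3$, the induction closes.
\end{proof}

\subsection{A sharp step in a spread graph}

\begin{lem}\label{l:step}
If $G$ is spread, there is a random set $J$ of $s$ edges, containing each edge of $G$ with probability $(1+\tO(n^{-2/3}))s/|G|$, such that
\[
\Phi(G)\ge\E\Phi(G-J)+s\log\rho-O(\log n).
\]
\end{lem}

\begin{proof}
Let $G$ be $p$-spread, with average degree $d$. Choose a tame shape $\sigma$ of size $s$ with probability proportional to $\omega(\sigma)$. Label its root with probability proportional to degree. Label each other node, in preorder, uniformly among those neighbors of its parent's label which no ancestor has used. Call the result $\tau$. Complete its carried edges to a set $J$ of size $s$ by adding uniformly random other edges.

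Condition on $\sigma$. Given all earlier labels, each label takes any one value with probability $\tO(1/n)$; we use this repeatedly.

\emph{Uniformity.} Let $Y_0,Y_1,\ldots$ be the labels along a path from the root, and let $q_i$ be the law of $Y_i$. Let $\Pi$ be the transition matrix of simple random walk on $G$, so $q_0\Pi=q_0$. Paths have length $\tO(n^{1/3})$. Hence, for an edge $uv$, the probability that $Y_i=u$ and that $v$ occurs earlier on the path is $\tO(n^{-5/3})$. It follows that
\begin{equation}\label{e:joint}
\Pr[Y_i=u,\ Y_{i+1}=v]=q_i(u)\Pi(u,v)+\tO(n^{-8/3}).
\end{equation}
Summing over $u$ gives $q_{i+1}=q_i\Pi+\tO(n^{-5/3})$ pointwise. Every entry of $\Pi^2$ is at least $(1-3\delta)/n$, so $\Pi^2$ at least halves the $\ell_1$ distance between probability vectors. Thus $\|q_i-q_0\|_1=\tO(n^{-2/3})$ for all $i$. One further step gives $q_i=q_0+\tO(n^{-5/3})$ pointwise. By \eqref{e:joint}, each non-root node carries a given edge with probability $(1+\tO(n^{-2/3}))/|G|$.

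A tame shape has $\tO(s)$ pairs of adjacent edges. So the expected number of pairs of nodes which both carry a given edge is $\tO(sn^{-3}+s^2n^{-4})=\tO(sn^{-3})$. In particular $\E f=\tO(s/n)=o(1)$, and a given edge is added during completion with probability $\tO(sn^{-3})$. The Bonferroni inequalities now give the asserted probability of lying in $J$.

\emph{Entropy.} A node of depth $h\ge1$ has $\deg(Y_{h-1})-Z$ choices, where $Z$ counts the $i\le h-2$ with $Y_i$ adjacent to $Y_{h-1}$. The function $\log(\deg(\cdot)/d)$ is $O(\delta)$ and has nonnegative mean under $q_0$. Therefore
\[
\E\log\deg(Y_{h-1})\ge\log d-\tO(\delta n^{-2/3}).
\]
For $h\ge3$, the law of $Y_{h-1}$ given $Y_0,\ldots,Y_{h-3}$ is within total variation distance $3\delta+\tO(n^{-2/3})$ of uniform. So $\E Z\le1+h(p+5\delta)$ for every $h$. Since $Z=\tO(n^{1/3})$,
\[
\E\log(\deg(Y_{h-1})-Z)\ge\log d-h/n-\tO(\delta n^{-2/3}).
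\]
Sum over the $s$ non-root nodes, using $-h/n\ge\log(1-h/n)$. By the chain rule, the labels have entropy at least $s\log d+\log\omega(\sigma)-o(1)$ given $\sigma$. Lemma \ref{l:shapes} then yields
\[
\Ent(\tau)\ge s\log d+\log\sum_{\sigma\text{ tame}}\omega(\sigma)-o(1)\ge s\log(4d\rho)-O(\log n).
\]
Apply Lemma \ref{l:peel}.
\end{proof}

\subsection{Iteration}
Start from $G_0:=\Kn$, and put $p_t:=1-ts/N$. While $p_t\ge1/L$ and $G_t$ is $p_t$-spread, let $G_{t+1}:=G_t-J$, with $J$ from Lemma \ref{l:step}. Let $T$ be the time at which this stops.

\begin{lem}\label{l:track}
With probability at least $1-1/n$, we have $p_T<1/L$.
\end{lem}

\begin{proof}
Let $X_t$ be the degree in $G_t$ of a given point (case $j=1$), or the number of common neighbors of two given points (case $j=2$). Put $\alpha_t:=s/|G_t|=1-p_{t+1}/p_t$, which is $\tO(n^{-4/3})$ for $t<T$. The decrement $X_t-X_{t+1}$ lies in $[0,s]$. Its conditional mean is at most $(1+\tO(n^{-2/3}))j\alpha_tX_t$, with a matching lower bound if $j=1$.

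Hence the conditional drift of $X_t/p_t^j$ is at least $-\tO(1/n)$, and is at most $\tO(1/n)$ if $j=1$. Over at most $n^{4/3}$ steps, these bounds total $\tO(n^{1/3})$.

The martingale part, stopped at $T$, has increments bounded by some $b=\tO(n^{2/3})$. Its conditional variances total at most some $V=\tO(n^{5/3})$. By Freedman's inequality \cite{fre}, it ever deviates by $u:=\delta n/2$ with probability at most
\[
2\exp\big(-u^2/(2V+2bu)\big)\le\exp(-n^{1/13}).
\]
If none of these at most $n^2$ martingales deviates so far, then $G_T$ is $p_T$-spread, and so $p_T<1/L$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:count}]
Since $T\le N/s$ and $\log\rho<0$, iterating Lemma \ref{l:step} gives
\[
\Phi(\Kn)\ge\E\Phi(G_T)+N\log\rho-O((N/s)\log n).
\]
By Proposition \ref{p:rough} and Lemma \ref{l:track}, $\E\Phi(G_T)\ge-C(L^{-1/3}+1/n)\,n^{4/3}\log n$. This proves \eqref{e:goal}.
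\end{proof}

\section{Mutual Nearest Neighbors}\label{s:quarter}

Points $x$ and $y$ rank each other first exactly when $xy$ is a minimal edge, which happens in $a(\Kn-xy)$ CRSes. By \eqref{e:A}, the probability in Theorem \ref{t:quarter} is $1/A$. We bound it from each side.

\subsection{Leaves of the forest}

\begin{lem}\label{l:leaves}
$\liminf_{n\to\infty}1/A\ge1/4$.
\end{lem}

\begin{proof}
Deleting a leaf which carries $xy$ gives the forest of a heap on $\Kn-xy$. Such a forest has $n-1$ places where a child could be attached to a node labelled $x$, and as many for $y$. So $xy$ is carried by a leaf with probability at most $2/A$. It suffices to show that, with probability tending to $1$, at least $(1/2-o(1))N$ edges are carried by leaves.

Fix $\eta\in(0,1/2)$. Call a tree \emph{bare} if it has size $k\ge s$ and fewer than $(1/2-\eta)k$ leaves. There are $\frac1k\binom kj\binom k{j-1}$ shapes of size $k$ with $j$ leaves, so at most $4^k\e^{-4\eta^2k}$ are bare. We may therefore use Lemma \ref{l:order} with $\phi_G=\e^{4\eta^2k}\pi_G$ on bare trees, and $\phi_G=\pi_G$ on others. By \eqref{e:jensen} and $\Delta\le2s$, the number of CRSes with at least $\eta N$ edges in bare pieces is at most
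\[
(4n/\e)^N\exp(-4\eta^3N+o(N)).
\]
This is $o(|R_n|)$ by Theorem \ref{t:count}. Each cut creates at most one leaf, so every other CRS has at least $(1/2-\eta)(N-\eta N-ns)-R$ leaves. Let $\eta\to0$.
\end{proof}

\subsection{Interlacing}
For a heap $H$ not containing $xy$, let $W_{xy}(H)$ be the number of ways to insert $xy$. Formula \eqref{e:w} holds on any graph, and summing it gives
\begin{equation}\label{e:W}
W_{xy}(H)=1+\deg x+\deg y+\#\{\text{incomparable pairs (edge at }x\text{, edge at }y)\}.
\end{equation}
Say that $xy$ is \emph{$\ell$-interlaced} in $H$ if any two edges $\ell$ places apart in the chain at $x$ have an edge at $y$ between them in the partial order, and likewise with $x$ and $y$ exchanged.

\begin{lem}\label{l:robust}
Suppose $xy$ is $\ell$-interlaced in $H$. Then at most $\ell+1$ insertions of $xy$ use a given position at $x$, or at $y$. Deleting one edge leaves $xy$ $3\ell$-interlaced, and increases $W_{xy}$ by at most $18\ell^2$.
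\end{lem}

\begin{proof}
The set $M_i$ is order-convex and avoids $x$, so it has at most $\ell$ edges at $y$. This proves the first claim. For the same reason, an edge at $x$ is incomparable with at most $\ell$ edges at $y$, and vice versa.

Between two edges at least $3\ell$ places apart at $x$, the first and last stretches of length $\ell$ give two disjoint directed paths through edges at $y$. One of them survives the deletion of an edge $f$. This proves the second claim.

Suppose edges $\xi$ at $x$ and $\upsilon$ at $y$ satisfy $\xi<\upsilon$, but become incomparable when $f$ is deleted. Then $\xi<f<\upsilon$. Let $\xi'$ be the last edge at $x$ strictly below $f$, and $\upsilon'$ the first edge at $y$ strictly above $f$. In $H-f$, the edge $\xi$ is incomparable with $\upsilon'$, and $\upsilon$ with $\xi'$. So there are at most $(3\ell)^2$ such pairs, and as many with the order reversed. Apply \eqref{e:W}.
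\end{proof}

\begin{lem}\label{l:inter}
With $\ell:=\lceil n^{0.1}\rceil$, we have $\Pr'[xy\text{ is $\ell$-interlaced}]\to1$.
\end{lem}

\begin{proof}
By Lemma \ref{l:leaves}, $A\le5$ for large $n$. Markov's inequality for $\mu_0$ and $\mu_m$ shows that $c_0,c_m\ge n^{0.99}$ with high probability. By Lemma \ref{l:exch}, with high probability every $\lceil n^{0.02}\rceil$ consecutive blocks of $\Psi_0(H)$, or of $\Psi_m(H)$, include one meeting $y$. Each $\Psi_i(H)$ shares at least $m/2$ consecutive blocks with one of these two heaps, so then $c_i\ge n^{0.97}$ for all $i$. By \eqref{e:wlaw} and a union bound, with high probability $w_i\le n^{0.04}$ for all $i$.

On these events, for $i>\ell$, the blocks $P_{i-\ell},\ldots,P_{i-1}$ of $H$ contain more than $n^{0.04}$ edges at $y$. These all lie above the $(i-\ell)$th edge at $x$, and outside $U_i$. They cannot all lie in $M_i$, so one lies in $D_i$, below the $i$th edge at $x$. The same argument applies with $x$ and $y$ exchanged.
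\end{proof}

\subsection{Proof of Theorem \ref{t:quarter}}
Let $H$ be a uniform CRS. Put $F(x,y):=(n-1)/W_{xy}(H-xy)$ if $xy$ is $\ell$-interlaced in $H-xy$. Put $F(x,y):=0$ otherwise, and on the diagonal. Then $F$ is symmetric with values in $[0,1]$. Let $\bar F$ be its average over $S\times S$. By \eqref{e:A} and Lemma \ref{l:inter},
\[
\E\bar F=(1-1/n)\,{\Pr}'[xy\text{ is $\ell$-interlaced}]/A=1/A-o(1).
\]

Fix $k$, and let $\tau$ be a clean tree of size $k$. Let $W_\tau$ count the CRSes which extend $H-\tau$, so that $\E[1/W_\tau]=a(\Kn-\tau)/a(\Kn)$. An extension is specified by an insertion into $H-\tau$ of each edge of $\tau$ separately, together with the relative order of any edges given the same position at a common endpoint.

Suppose $F>0$ on every edge of $\tau$. By Lemma \ref{l:robust}, each edge $xy$ of $\tau$ has at most $W_{xy}(H-xy)+O_k(\ell^2)$ insertions, of which $O_k(\ell)$ use any given position at an endpoint. As $W_{xy}(H-xy)\ge2n-3$, it follows that $W_\tau\le(1+o(1))\prod_{xy\in\tau}W_{xy}(H-xy)$. Hence, uniformly in $\tau$,
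\begin{equation}\label{e:product}
\frac{a(\Kn-\tau)}{a(\Kn)}\ge(1-o(1))\,n^{-k}\,\E\prod_{xy\in\tau}F(x,y).
\end{equation}

Now restrict to trees whose root has exactly one child. If the root label is $x$, the left side of \eqref{e:product} is the probability that $\tau$ is the last $x$-block of $H$. So these left sides sum to at most $n$.

The number of such shapes is the Catalan number $C_{k-1}$. For each of them, Sidorenko's inequality for trees \cite{sid} says that the average of $\prod F$ over all $n^{k+1}$ labellings is at least $\bar F^k$. Labellings which are not injective contribute $o(1)$ to this average. Summing \eqref{e:product} and using Jensen's inequality, we get
\[
C_{k-1}\big((\E\bar F)^k-o(1)\big)\le1+o(1).
\]
Thus $\limsup1/A\le C_{k-1}^{-1/k}$, which tends to $1/4$ as $k\to\infty$. Together with Lemma \ref{l:leaves}, this proves the theorem. \qed

\section{Conclusions and Future Work}

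The failure of NND found in \cite{bar} is not a peculiarity of that algorithm, or of the generic distribution. When every metrizable ranking system is counted once, any subquadratic comparison algorithm fails on almost all of them. Our results say nothing against NND on low-dimensional data. They show that an explanation of its success must use a property which almost no CRS has.

The dependence on $\varepsilon$ in Theorem \ref{t:hard} is probably not optimal, since exhaustive search from a subset of the points achieves recall only of order $\varepsilon$. We have proved that $\E'\mu_0\to4$, but not that $\mu_0$ is concentrated. If it is, Lemma \ref{l:exch} would show that the rank which a point receives from its nearest neighbor is asymptotically geometric with mean $4$. It would also be interesting to know the true size of $\log|R_n|-N\log(\lambda^2/\e)$, and whether our results have analogues for the 3-concordant systems of \cite{dar}.

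\end{document}
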